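# Hardest Finite-Dimensional Subproblems for the Integrated Risk in Nonparametric Density and Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating an entire Lipschitz function is shown to be exactly as hard, at every sample size, as a parametric subproblem. Every least favorable prior is carried by piecewise linear functions with extreme slopes and a bounded number of knots. This is proved for regression in white noise under integrated squared error. For Lipschitz constants below two it is also proved for density estimation, under integrated squared error and under squared Hellinger distance. Extensions are given to classes with a bounded $r$th derivative. For sequential estimators the number of knots has exact order $n^{1/(2r+1)}$.

## 0. Introduction

Minimax lower bounds are usually obtained by passing to a subfamily of the parameter space. For a linear functional on a convex class this step is well understood. In Gaussian noise a hardest one-dimensional subfamily gives the minimax affine risk exactly, and the minimax risk to within a factor of 1.25. (See Donoho and Liu (1989), Donoho (1994).)

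For the estimation of an entire function, sharp results are available on ellipsoids (Efroimovich and Pinsker (1982), Nussbaum (1985)) and on hyperrectangles (Donoho, Liu and MacGibbon (1990)). Low (1989) studied the class $\mathbf R(M)$ of functions on $[0,1]$ with

$$|f(x)-f(y)|\le M|x-y| \tag{0.1}$$

and the class $\mathbf D(M)$ of densities in $\mathbf R(M)$, which are of neither kind. Subfamilies built from triangular bumps gave him lower bounds within a factor of about 2.2 of known upper bounds. He also conjectured that a certain kernel estimator has its largest risk at a triangular wave. His work raises two questions. Which Lipschitz functions are really the hardest? Can any subfamily with finitely many parameters be used without loss?

Call a continuous function a *zigzag* if its slope is alternately $M$ and $-M$ on finitely many intervals. The points separating these intervals are its *knots*. Theorem 1 shows that, for each sample size, the minimax estimator attains its maximum risk only at zigzags with a bounded number of knots. These zigzags carry every least favorable prior, and the minimax risk over them equals the minimax risk over the whole class.

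Convexity does not explain this, since the extreme points of the centered class, the functions with $|f'|=M$ a.e., are dense in it. The corresponding statement also fails in neighboring problems. On a hyperrectangle, such as a Hölder ball defined by wavelet coefficients, the least favorable prior has infinitely many independent nondegenerate coordinates. In pointwise linear estimation with a bounded second derivative, the hardest function has infinitely many knots (Zhao (1997)), an instance of the chattering found by Fuller (1960). Most of our work goes into excluding chattering.

The closest earlier results concern Euclidean parameters. Ghosh (1964) showed by analyticity that the least favorable prior for a bounded normal mean has finite support. See also Casella and Strawderman (1981), Berry (1990) and Barletta and Dytso (2026). Dytso, Goldenbaum, Poor and Shamai (2022) obtained finite support when the sample space is finite. In approximation theory, splines with extreme derivative solve many problems on widths, but there the number of knots comes from a finite number of linear constraints (Pinkus (1985)). Ozarow, Wyner and Ziv (1988) showed that two-valued inputs suffice to approach the capacity of a peak-limited filtered Gaussian channel, with no bound on the number of switches. We know of no earlier exact finite-dimensional reduction for the integrated risk over a Lipschitz class.

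Section 1 contains the proof of Theorem 1. Its local part varies the knots of a single hardest function, as is customary in bang-bang control (Agrachev, Stefani and Zezza (2002)). Its global part treats all hardest functions together, by a monotonicity formula in the spirit of Weiss (1999). Section 2 gives explicit upper bounds on the number of knots for regression on a grid, for periodic classes of any integer smoothness, and for sequential estimation. Section 3 gives lower bounds. The two agree in order for sequential estimation only. We do not evaluate the minimax risk itself, and we do not treat densities with $M\ge2$, which may vanish.

## 1. Hardest Subfamilies

### a) The risk function

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. Three problems are considered.

* **(W)** Observe $dY=f\,dt+n^{-1/2}dB$, where $B$ is Brownian motion and $f\in\mathbf R(M)$. The loss is $\|\hat f-f\|^2$.
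* **(D)** Observe $X_1,\dots,X_n$ i.i.d. with density $f\in\mathbf D(M)$, where $M<2$. The loss is $\|\hat f-f\|^2$.
* **(H)** The same as (D), with loss $\|\sqrt{\hat f}-\sqrt f\|^2$. Any nonnegative $\hat f$ is allowed.

In (W) the variable $Y(1)\sim N(\int f,1/n)$ is independent of the process $Y(t)-tY(1)$, whose law depends only on $f-\int f$. The loss splits in the same way. The unknown level therefore just adds $1/n$ to the minimax risk, and we work with $F=\{f\in\mathbf R(M):\int f=0\}$.

In (D) and (H) we put $F=\mathbf D(M)$. Any $f\in\mathbf R(M)$ with integral one satisfies $|f-1|\le M/2$, so positivity is not an additional constraint. In each case $F$ is convex and is compact in the uniform norm.

Let $\ell(y)=y$ in (W) and (D), and let $\ell(y)=\sqrt y$ in (H). Thus we always estimate $\ell(f)$ under integrated squared error. The likelihood is

$$p_f(y)=\exp\Big(n\int f\,dy-\frac n2\|f\|^2\Big)\qquad\text{or}\qquad p_f(x)=\prod_i f(x_i).$$

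For a prior $\pi$ put $p_\pi=\int p_g\,\pi(dg)$. The letter $g$ will denote a draw from the prior. We write $\rho(\pi)$ for the Bayes risk, and $\rho(G)$ for the minimax risk over $G\subset F$.

We recall the standard saddle point argument. The Bayes risk is an infimum of weakly continuous functionals, so it has a maximizer $\pi$. Let $\delta$ be the posterior mean of $\ell(g)$ and put

$$R(f)=E_f\|\ell(f)-\delta\|^2 .$$

Let $\delta_s$ be the Bayes estimator for the mixture which gives weight $1-s$ to $\pi$ and weight $s$ to a point $f$. Then

$$\rho(\pi)\ge(1-s)\rho(\pi)+sE_f\|\ell(f)-\delta_s\|^2 .$$

Since $\delta_s\to\delta$ boundedly as $s\to0$, we get $R(f)\le\rho(\pi)$. Hence $\delta$ is minimax, and every least favorable prior is carried by the compact set

$$S=\{f\in F:R(f)=\rho(F)\}. \tag{1.1}$$

Moreover $\rho(G)=\rho(F)$ whenever $S\subset G\subset F$.

In the rest of this section constants may depend on $n$ and $M$.

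**Proposition.** *There are bounded measurable functions $e_f(t)$, $a_f(t)\ge a_*>0$ and $w_t(f,g)=w_t(g,f)$, all uniformly Lipschitz in $t$, with the following properties. Uniformly for $f,f+\varphi\in F$,*

$$R(f+\varphi)=R(f)+2\langle e_f,\varphi\rangle+\int a_f\varphi^2+O\big(\|\varphi\|_1^2+\|\varphi\|_\infty\|\varphi\|^2\big). \tag{1.2}$$

*For almost every $t$,*

$$e_f'(t)=a_f(t)f'(t)-\int w_t(f,g)\,g'(t)\,\pi(dg). \tag{1.3}$$

**Proof.** Consider (W) and put $\Phi(t)=\int_0^t\varphi$. Replacing $y$ by $y+\Phi$ tilts the posterior by $\exp(n\langle g,\varphi\rangle)$. Derivatives of a posterior mean along this tilt are posterior cumulants, and $F$ is uniformly bounded. Hence, uniformly in $y$ and $t$,

$$\delta_{y+\Phi}(t)=\delta_y(t)+n\operatorname{Cov}\big(g(t),\langle g,\varphi\rangle\mid y\big)+O(n^2\|\varphi\|_1^2),$$

and also $\delta_{y+\Phi}(t)-\delta_y(t)=O(n\|\varphi\|_1)$. Substitution in $R(f+\varphi)=E_f\|f+\varphi-\delta_{Y+\Phi}\|^2$ gives

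$$R(f+\varphi)=R(f)+2\langle f-h_f,\varphi\rangle+\|\varphi\|^2+O\big((1+n)^2\|\varphi\|_1^2\big), \tag{1.4}$$

where

$$h_f(t)=\int w(f,g)g(t)\,\pi(dg),\qquad w(f,g)=E_0\Big[\frac{p_fp_g}{p_\pi}\big(1+n\langle f-\delta,g-\delta\rangle\big)\Big]. \tag{1.5}$$

The constant implied in (1.4) depends only on $\sup_F\|g\|_\infty$. The kernel $w$ is symmetric. It is bounded because $1/p_\pi\le\int p_k^{-1}\pi(dk)$ and $E_0[p_fp_g/p_k]=\exp(n\langle f-k,g-k\rangle)$. So we may take $e_f=f-h_f$ and $a_f=1$.

In (D) and (H) all likelihoods are bounded above and away from zero. Put $L(f,x)=\|\ell(f)-\delta_x\|^2$ and $m_f=E_f\delta$, and write $x=(t,x')$ with $x'\in[0,1]^{n-1}$. Expand both factors in

$$R(f+\varphi)=\int p_{f+\varphi}(x)L(f+\varphi,x)\,dx .$$

The product of the two increments contributes $O(\|\varphi\|_1^2)$, and so do the nonlinear terms of $p_{f+\varphi}$. Since $L$ is symmetric in the observations, (1.2) holds with

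$$e_f(t)=\ell'(f(t))\big[\ell(f(t))-m_f(t)\big]+\frac n2\int p_f(x')L(f,(t,x'))\,dx',$$

$$a_f=\ell'(f)^2+\ell''(f)\big[\ell(f)-m_f\big].$$

Thus $a_f=1$ in (D) and $a_f=m_f/(4f^{3/2})$ in (H). For almost every $t$,

$$\frac{\partial}{\partial t}\delta_{(t,x')}=\int\big(\ell(g)-\delta_{(t,x')}\big)\frac{g'(t)p_g(x')}{p_\pi(t,x')}\,\pi(dg).$$

Differentiating $e_f$ now gives (1.3) with

$$w_t(f,g)=\ell'(f(t))\ell'(g(t))\int\frac{p_fp_g}{p_\pi}\,dx+n\int\frac{p_f(x')p_g(x')}{p_\pi(t,x')}\big\langle\ell(f)-\delta_{(t,x')},\ell(g)-\delta_{(t,x')}\big\rangle dx'.$$

This kernel is symmetric, bounded and Lipschitz in $t$. ∎

### b) Local

This subsection is deterministic. Let $J$ be a compact interval, $r\ge1$ an integer and $a>0$. Let $u$ and $P$ be functions on $J$ with $|u|\le M$ and $P^{(2r-1)}$ Lipschitz. In the applications $u=f^{(r)}$. A *knot* of $u$ is an interior point near which $u=M$ a.e. on one side and $u=-M$ a.e. on the other.

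A function $\psi$ on the line is *admissible* if it vanishes off $J$, $\psi^{(r-1)}$ is Lipschitz, and $|u+\psi^{(r)}|\le M$ on $J$. We call $(u,P)$ *extremal on $J$ with constant $a$* if

$$u=M\operatorname{sgn}P\quad\text{a.e. on }\{P\ne0\} \tag{1.6}$$

and, for all admissible $\psi$ with $\|\psi\|_\infty$ sufficiently small,

$$\tfrac34a\int\psi^2\le2\int|P\psi^{(r)}|. \tag{1.7}$$

Extremality is preserved by reflecting $J$ and by changing the signs of both $u$ and $P$. It is assumed throughout this subsection.

A *step of height* $\sigma$ is a function $\chi$ of constant sign on $J$ with $\int\chi=\sigma$ and $|u+\chi|\le M$. Its *cost* is $2\int|P\chi|$. An interior zero $t$ of $P$ is an *up point* if, for all small $\sigma>0$, there is a step of height $\sigma$ supported within $O(\sigma)$ of $t$ whose cost is at most

$$\frac{|P'(t)|}{2M}\sigma^2+O(|\sigma|^3).$$

*Down points* are defined in the same way with $\sigma<0$. We use the following two facts and their counterparts for down points.

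(i) An interior zero of $P$ adjacent to an interval on which $u=-M$ is an up point. To see this, take $\chi=2M$ on an adjacent interval of length $\sigma/(2M)$. In particular, interior endpoints of components of $\{P<0\}$ are up points, and knots are both up and down points.

(ii) Almost every $t$ in $\{P=0,\ u<M\}$ is an up point with $P'(t)=0$. Indeed $P'=0$ a.e. on $\{P=0\}$, and at a Lebesgue point of $u$ we may take $\chi=M-u$ on an interval $[t,t+O(\sigma)]$.

**Lemma 1.** *Let $r=1$.*

*a) If $s$ is a down point and $t$ is an up point, then*

$$|P'(s)|+|P'(t)|\ge\tfrac32aM|t-s|.$$

*b) Suppose $P(x)=P'(x)=0$ at the left endpoint $x$ of $J$. Then on each compact interval interior to $J$ the function $u$ is piecewise constant with values $\pm M$. Every knot $t$ satisfies*

$$|P'(t)|\ge\tfrac32aM(t-x). \tag{1.8}$$

**Proof.** a) Let $\psi'$ be the sum of steps of height $-\sigma$ at $s$ and $\sigma$ at $t$. Then $\int\psi^2=\sigma^2|t-s|+O(\sigma^3)$. Divide (1.7) by $\sigma^2$ and let $\sigma\to0$.

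b) One of $M-u$ and $M+u$ has integral at least $M\tau$ over $[x,x+\tau]$. After a change of signs we may assume that it is $M+u$ along a sequence $\tau_j\to0$. This gives steps of height $-M\tau_j$, supported in $[x,x+\tau_j]$, with cost $O(\tau_j^3)$. The argument of a) then yields (1.8) at every up point.

By (ii) the set $\{P=0,\ u<M\}$ is therefore null. So $u=M$ a.e. on $\{P\ge0\}$ and $u=-M$ a.e. on $\{P<0\}$. By (i) and continuity, (1.8) holds at every boundary point of $\{P<0\}$ interior to $J$. These points are thus simple zeros of $P$, and they cannot accumulate in the interior of $J$. ∎

**Lemma 2.** *Suppose that either the essential supremum of $|P^{(2r)}|$ or the essential oscillation of $P^{(2r)}$ on $J$ is less than $3aM$. Then $u$ is piecewise constant with values $\pm M$ and has at most $k_r$ knots. Here $k_r$ depends only on $r$, and $k_1=2$.*

**Proof.** Replacing $(u,P)$ by $(u/M,P/(aM))$, we may take $a=M=1$. Let $t_1<\dots<t_m$ be alternately up and down points. We first bound $m$.

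If $m\ge2r+1$, then $P^{(2r-1)}$ has two zeros by Rolle's theorem, so $\|P^{(2r)}\|_\infty<3$ under either hypothesis. The remainder formula for polynomial interpolation gives

$$|P'(t)|<\frac3{(2r)!}\prod_{j=1}^{2r-1}|t-\zeta_j| \tag{1.9}$$

for any distinct zeros $t,\zeta_1,\dots,\zeta_{2r-1}$ of $P$.

Let $r=1$. If $m\ge4$, then (1.9) gives

$$|P'(t_1)|+|P'(t_4)|<\tfrac32\big[(t_2-t_1)+(t_4-t_3)\big],$$

contrary to Lemma 1a). The same argument excludes three knots, since a knot is of both types.

Let $r\ge2$ and let $m$ be large. Form $\lfloor(m-2)/(3r)\rfloor$ disjoint groups of $3r$ consecutive points from $t_2,\dots,t_{m-1}$. Let $z_1<\dots<z_{3r}$ be a group of least diameter $\Delta$. After a reflection we may assume that it is at least as far from $t_{m-1}$ as from $t_2$. Put $x_i=z_{3i}$ for $i\le r$. Choose $x_{r+1}\in\{t_{m-1},t_m\}$ so that $x_1,\dots,x_{r+1}$ alternate in type. With $d=x_{r+1}-x_r$ we have $\Delta/d\le C_r/m$. Define

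$$\alpha_i=\prod_{j\le r}(x_{r+1}-x_j)\Big/\prod_{j\le r+1,\ j\ne i}(x_i-x_j).$$

These numbers alternate in sign, $\alpha_{r+1}=1$, and $\sum\alpha_ix_i^k=0$ for $0\le k<r$.

For small $\sigma$ of the appropriate sign, take steps $\chi_i$ of height $2\sigma\alpha_i$ at $x_i$. Put $\lambda_{r+1}=\frac12$ and determine $\lambda_1,\dots,\lambda_r$ from

$$\sum_i\lambda_i\int\chi_i(t)t^k\,dt=0,\qquad 0\le k<r .$$

After division by $2\sigma$ this system tends to a nonsingular Vandermonde system, so $\lambda_i\to\frac12$. Hence $\sum\lambda_i\chi_i$ is the $r$th derivative of an admissible $\psi$, and

$$\frac{\psi(t)}\sigma\to\sum_i\alpha_i\frac{(t-x_i)_+^{r-1}}{(r-1)!}$$

uniformly. On $[x_r,x_{r+1}]$ the limit has absolute value $(x_{r+1}-t)^{r-1}/(r-1)!$. Thus (1.7) gives

$$\frac34\,\frac{d^{2r-1}}{(2r-1)((r-1)!)^2}\le\sum_{i=1}^{r+1}\alpha_i^2|P'(x_i)|. \tag{1.10}$$

For $i\le r$ apply (1.9) at $x_i$ with the following $2r-1$ distinct zeros: the points $x_j$ with $j\le r$, $j\ne i$; the neighbor in the group of each such $x_j$ on the side facing $x_i$; and $z_1$. This gives

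$$|P'(x_i)|\le\frac{3\Delta}{(2r)!}\prod_{j\le r,\ j\ne i}|x_i-x_j|^2,$$

and so $\alpha_i^2|P'(x_i)|\le3\Delta(d+\Delta)^{2r-2}/(2r)!$. At $x_{r+1}$ apply (1.9) with any $2r-1$ points of the group. Since $(2r)!\ge8(2r-1)((r-1)!)^2$ for $r\ge2$, (1.10) implies

$$6d^{2r-1}\le3(d+\Delta)^{2r-1}+3r\Delta(d+\Delta)^{2r-2}.$$

This is false when $\Delta/d$ is small. Hence $m$ is bounded in terms of $r$.

It remains to pass from up and down points to $u$. Remove from $J$ its endpoints, the null sets in (1.6) and (ii), and the endpoints of the components of $\{P\ne0\}$. Let $s_0<\dots<s_m$ be remaining points which lie alternately in $\{u<M\}$ and $\{u>-M\}$.

Suppose $u(s_{i-1})>-M$ and $u(s_i)<M$. Then $P(s_{i-1})\ge0\ge P(s_i)$. The last zero $t_i$ of $P$ in $[s_{i-1},s_i]$ is either $s_i$ or an endpoint of a component of $\{P<0\}$. So it is an up point and exceeds $s_{i-1}$. The opposite case gives a down point. Thus $t_1<\dots<t_m$ alternate, and $m$ is bounded. It follows that $|u|=M$ a.e. and that, off a null set, $u$ changes sign a bounded number of times. ∎

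### c) Global

**Theorem 1.** *In each of the problems (W), (D) and (H), and for every $n$, there is an $N=N(n,M)<\infty$ such that every member of $S$ is a zigzag with at most $N$ knots. Consequently, if $Z_N$ is the set of such zigzags in $F$, every least favorable prior is carried by $Z_N$ and*

$$\rho(F)=\rho(Z_N).$$

A member of $Z_N$ is determined by its knots and one sign. The proof of the theorem occupies the rest of this section.

Subtracting from $e_f$ its mean affects neither (1.2) nor (1.3). We do so and put $P_f(t)=-\int_0^te_f$. If $\psi$ is Lipschitz with $|f'+\psi'|\le M$ and $\varphi=\psi-\int\psi$, then

$$f+\varphi\in F,\qquad\langle e_f,\varphi\rangle=\int P_f\psi'.$$

Let $f\in S$. Applying (1.2) to $s\varphi$ with $s\downarrow0$ gives $\int P_f\psi'\le0$. The choice $\psi'=M\operatorname{sgn}P_f-f'$ proves (1.6).

If $\psi$ vanishes off an interval $J$, then $\|\psi\|_1^2\le|J|\,\|\psi\|^2$ and $\|\psi\|_\infty\le2M|J|$. For any $x\in J$, (1.2) therefore gives

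$$0\ge2\int P_f\psi'+\big(a_f(x)-C|J|\big)\|\psi\|^2 .$$

Hence there is an $\varepsilon_0>0$ such that, for all $f\in S$,

$$(f',P_f)\text{ is extremal on }J\text{ with constant }a_f(x)\text{ whenever }x\in J,\ |J|\le\varepsilon_0 . \tag{1.11}$$

Lemma 2 cannot yet be applied. The kernel $w$ may be large and of either sign, so the integral in (1.3) may oscillate strongly. The next lemma rules this out by using the symmetry of $w$.

**Lemma 3.** *Every $f\in S$ is linear with slope $\pm M$ on some interval $[x,x+\varepsilon]$ for each $x\in[0,1)$, and on some interval $[x-\varepsilon,x]$ for each $x\in(0,1]$.*

**Proof.** By reflection it suffices to prove the first statement. Decrease $\varepsilon_0$ so that $x+\varepsilon_0\le1$, and move the origin to $x$. Let $A$ be the set of $f\in S$ for which the statement fails. It is a Borel set, because it is defined by $|f(1/k)-f(0)|<M/k$ for all large $k$. We show that it is empty.

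For $f\in A$, (1.6) shows that zeros of $P_f$ accumulate at $0$ from the right. Thus $P_f(0)=P_f'(0)=0$. By Lemma 1b), $f$ is a zigzag on compact subintervals of $(0,\varepsilon_0)$, and at each knot $t$ there

$$|P_f'(t)|\ge\tfrac32a_f(0)Mt. \tag{1.12}$$

For $g\in S\setminus A$ the slope is constant just to the right of $0$. On $L_2(A,\pi)$, with inner product $(\cdot,\cdot)$, define

$$(Hv)(f)=a_f(0)v(f)-\int_Aw_0(f,g)v(g)\,\pi(dg),\qquad b(f)=-\int_{S\setminus A}w_0(f,g)g'(0+)\,\pi(dg).$$

The operator $H$ is symmetric. Regard

$$u_t(f)=f'(t),\qquad z_t(f)=f(t)-f(0),\qquad P_t(f)=P_f(t)$$

as functions of $f$. By (1.3) and dominated convergence, as $t\downarrow0$,

$$P_t''=-Hu_t-b+o(1),\qquad P_t'=-Hz_t-tb+o(t), \tag{1.13}$$

uniformly on $A$. Identities involving derivatives are understood to hold for almost every $t$.

*Step 1. A monotonicity formula.* Put

$$Q(t)=M\int_A|P_f(t)|\,\pi(df),\quad y(t)=(z_t,P_t),\quad\beta(t)=(z_t,b),\quad\Gamma(t)=\int_0^t\beta .$$

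By (1.6), and because $P_f'=0$ a.e. on $\{P_f=0\}$, we have $Q=(u_t,P_t)$ and $Q'=(u_t,P_t')$. Symmetry of $H$ makes $(u_t,Hz_t)$ the derivative of $\frac12(z_t,Hz_t)$. Therefore

$$Q=-\tfrac12(z_t,Hz_t)-t\beta+\Gamma+o(t^2),$$

and

$$y'=Q-(z_t,Hz_t)-t\beta+o(t^2)=3Q+t\beta-2\Gamma+o(t^2).$$

It follows that

$$\frac d{dt}\Big(\frac y{t^3}-\frac\Gamma{t^2}\Big)=3\int_AD_f(t)\,\pi(df)+o(1/t),$$

where

$$D_f(t)=\frac{Mt|P_f(t)|-z_t(f)P_f(t)}{t^4}\ge0 .$$

The function $y/t^3-\Gamma/t^2$ is bounded, since $|z_t|\le Mt$ and $|P_t|\le Ct^2$. Hence

$$\int_A\int_\varepsilon^{\varepsilon_0}D_f(t)\,dt\,\pi(df)=o\big(\log(1/\varepsilon)\big)\qquad(\varepsilon\to0). \tag{1.14}$$

*Step 2. At some scales few functions have knots.* Let $t<\varepsilon_0/2$ be a knot of $f\in A$. By (1.12) and the uniform bound on $P_f''$, there are constants $c>0$ and $\theta\in(0,\frac14]$, independent of $f$ and $t$, such that

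$$|P_f(s)|\ge ct|s-t|\qquad\text{for }|s-t|\le\theta t .$$

The signs of $P_f$ on the two halves of this interval are opposite. On one half $z_t(f)P_f(s)\le0$, and there

$$Ms|P_f(s)|-z_s(f)P_f(s)\ge M(s-|s-t|)|P_f(s)|\ge\tfrac12Mt|P_f(s)|.$$

Consequently $\int_{t/2}^{2t}D_f\ge c'$ for a constant $c'>0$.

Let $q(s,t)$ be the $\pi$-measure of those $f\in A$ which have a knot in $(s,t)$. For fixed $\eta\in(0,1)$ and small $t$ we have shown that

$$c'q(\eta t,t)\le\int_A\int_{\eta t/2}^{2t}D_f(s)\,ds\,\pi(df).$$

Summing over $t=(\eta/4)^j$ and comparing with (1.14) gives

$$\liminf_{t\to0}q(\eta t,t)=0. \tag{1.15}$$

*Step 3. The absence of knots persists to larger scales.* Define the continuous function

$$\Omega(t)=\int_A\big(M-|z_t(g)|/t\big)\,\pi(dg).$$

Suppose that some $f\in A$ has a knot at $t$. Since $P_f(0)=P_f'(0)=P_f(t)=0$,

$$P_f'(t)=\int_0^t(2s/t-1)P_f''(s)\,ds .$$

The weight $2s/t-1$ has integral zero, and its absolute value has integral $t/2$. Also, for each $g$,

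$$\Big|\int_0^t(2s/t-1)g'(s)\,ds\Big|\le\min_\pm\int_0^t|g'\pm M|=Mt-|z_t(g)| .$$

Thus (1.12) and (1.13) give

$$\tfrac32a_f(0)M\le\tfrac12a_f(0)M+\|w\|_\infty\Omega(t)+o(1).$$

So there are $\omega>0$ and $t_1\in(0,\varepsilon_0)$ such that

$$\text{if }t\le t_1\text{ and }\Omega(t)\le\omega,\text{ then no member of }A\text{ has a knot at }t. \tag{1.16}$$

Fix $\eta\in(0,1)$ with $2M\eta\le\omega/4$. By (1.15) there are arbitrarily small $\tau$ with $Mq(\eta\tau,\tau)\le\omega/4$. Suppose that $\tau\le t\le t_1$ and that no member of $A$ has a knot in $[\tau,t)$. Then, outside a set of measure $q(\eta\tau,\tau)$, each $g\in A$ is linear on $[\eta\tau,t]$ and has $|z_t(g)|\ge Mt-2M\eta\tau$. It follows that $\Omega(t)\le\omega/2$.

In particular $\Omega(\tau)\le\omega/2$. If $\Omega$ first reached $\omega$ at some $t\in(\tau,t_1]$, then (1.16) and the preceding paragraph would give $\Omega(t)\le\omega/2$. Hence $\Omega<\omega$ on $[\tau,t_1]$, and no member of $A$ has a knot there. Letting $\tau\to0$, we find that each member of $A$ is linear with slope $\pm M$ on $[0,t_1]$. By the definition of $A$, it is empty. ∎

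**Proof of Theorem 1.** Fix $x\in[0,1)$. By Lemma 3 and dominated convergence,

$$\sup_f\Big|\int w_t(f,g)g'(t)\,\pi(dg)-\int w_x(f,g)g'(x+)\,\pi(dg)\Big|\to0\qquad(t\downarrow x).$$

By (1.3) there is then an interval $[x,x+\varepsilon_x]$, with $\varepsilon_x\le\varepsilon_0$, on which $P_f''$ has essential oscillation less than $3a_f(x)M$ for all $f\in S$ simultaneously. By (1.11) and Lemma 2, every $f\in S$ is a zigzag with at most two knots on this interval. The same holds to the left of each $x\in(0,1]$.

Every point of $[0,1]$ thus has a neighborhood on which every $f\in S$ is a zigzag with at most five knots. Finitely many of these neighborhoods cover $[0,1]$. This proves $S\subset Z_N$, and the other assertions follow from the remarks accompanying (1.1). ∎

**Remark.** The triangular wave in the conjecture of Low (1989) has the shape found in Theorem 1, but its period is not the worst one for his estimator. For $M=1$ and the triangular kernel of half-width $h$, his wave of period $4h$ has mean squared bias $h^2/63$. For the wave of period $2h$, the bias on each linear piece is $\pm h(s/2+2s^3/3)$ with $|s|\le\frac12$. Its mean square is $19h^2/630$, which is larger.

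## 2. Upper Bounds

The number $N$ in Theorem 1 comes from a compactness argument. We now give explicit bounds in three settings. A *perfect spline of degree $r$* is a function whose $(r-1)$th derivative is a zigzag. The condition $|f^{(r)}|\le M$ means that $f^{(r-1)}$ satisfies (0.1).

**Theorem 2.**

*a) Let $Y_i\sim N(f(i/(n+1)),1)$, $i=1,\dots,n$, be independent. Under integrated squared error, the minimax risk over $\mathbf R(M)$ equals the minimax risk over zigzags with at most $3n+2$ knots.*

*b) In the white noise model let $F$ be the class of functions of period one with mean zero and $|f^{(r)}|\le M$. Every least favorable prior is carried by perfect splines of degree $r$ with at most $C_r(1+nM^2)^2$ knots in a period.*

*c) In the white noise model let $F$ be the class of functions with $f(0)=\dots=f^{(r-1)}(0)=0$ and $|f^{(r)}|\le M$. Allow only sequential estimators, for which $\hat f(t)$ depends only on $\{Y(s):s\le t\}$. If $nM^2\ge1$, every least favorable prior is carried by perfect splines of degree $r$ with at most $C_r(nM^2)^{1/(2r+1)}$ knots.*

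*In b) and c) the loss is integrated squared error, and the minimax risk over the indicated splines equals that over $F$.*

**Proof.** a) Projection in $L_2$ onto the closed convex set $\mathbf R(M)$ does not increase the loss. So let $\delta$ take values in $\mathbf R(M)$ and have bounded risk on the indicated zigzags.

Fix $f_0\in\mathbf R(M)$ and consider all $f\in\mathbf R(M)$ which agree with $f_0$ at $i/(n+1)$, $0\le i\le n+1$. This set is compact, and all its members give the data the same law. It contains a zigzag with at most $2n+1$ knots, so the risk on it is finite. The risk equals $\|f-h\|^2$ plus a constant, where $h=E_{f_0}\delta\in\mathbf R(M)$. Let $f$ maximize it.

On a grid interval $J$ let $P'=h-f$. Every admissible $\psi$ satisfies

$$2\int P\psi'+\int\psi^2\le0 .$$

This gives (1.7) with $a=1$. It also shows that $f'$ maximizes $\int_JPu$ subject to $|u|\le M$ and $\int_Ju=\int_Jf'$. By the Neyman–Pearson lemma, (1.6) holds for a suitable choice of the constant of integration in $P$. Since $|P''|\le2M$, Lemma 2 shows that $f$ is a zigzag with at most two knots inside $J$. Thus $f$ has at most $2(n+1)+n$ knots, and its risk is at least that of $f_0$.

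b) Dividing $Y$ by $M$ reduces the problem to $M=1$, with $n$ replaced by $nM^2$. Then $\|g\|_\infty\le1$ and $\|g'\|_\infty\le1$ on $F$. The argument leading to (1.1) applies, as do (1.4) and (1.5). The Bayes risk is concave, so by averaging we may take $\pi$ invariant under rotations of the circle.

Let $f\in S$. Since $f-h_f$ has mean zero, there is a periodic $P$ with median zero and $(-1)^rP^{(r)}=f-h_f$. Then $\langle f-h_f,\varphi\rangle=\int P\varphi^{(r)}$. By (1.4), $f^{(r)}$ maximizes $\int Pu$ subject to $|u|\le1$ and $\int u=0$. The maximum is $\int|P|$, which proves (1.6). Taking $\varphi=\psi-\int\psi$ in (1.4) proves (1.7), with $a=1$, on arcs of length at most $c(1+n)^{-2}$.

By (1.5),

$$h_f^{(r)}(t)=E_f\,E\big[g^{(r)}(t)\big(1+n\langle f-\delta,g-\delta\rangle\big)\mid Y\big].$$

Replace $(f,Y)$ by $(f+\varphi,Y+\Phi)$. The posterior changes by $O(n\|\varphi\|_\infty)$ in total variation, and $\delta$ changes by the same order in the uniform norm. Therefore

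$$\|h_{f+\varphi}^{(r)}-h_f^{(r)}\|_\infty\le C(1+n)^2\|\varphi\|_\infty .$$

Take $f+\varphi=f(\cdot+\tau)$. Invariance of $\pi$ gives $h_{f+\varphi}=h_f(\cdot+\tau)$, so $h_f^{(r)}$ is Lipschitz with constant $C(1+n)^2$. If $c$ is small, $P^{(2r)}=(-1)^r(f^{(r)}-h_f^{(r)})$ thus has oscillation less than 3 on each of the above arcs. Cover the circle by such arcs and apply Lemma 2.

c) Again take $M=1$. The argument leading to (1.1) applies with $\delta(t)=E[g(t)\mid Y(s),\,s\le t]$. Itô's formula gives $\log p_\pi=n\int\delta\,dY-\frac n2\|\delta\|^2$. With $K(f,\pi)=E_f\log(p_f/p_\pi)$ it follows that

$$R(f)=\frac2nK(f,\pi)=\|f\|^2-\frac2nE_f\log p_\pi(Y). \tag{2.1}$$

This identity holds for any prior and is well known. See Duncan (1970) and No and Weissman (2014).

Now $p_\pi(Y+\Phi)/p_\pi(Y)=E[e^{n\langle g,\varphi\rangle}\mid Y]$. Expanding the logarithm in (2.1), with $n$ fixed, gives

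$$R(f+\varphi)=R(f)+2\langle f-h,\varphi\rangle+\|\varphi\|^2-nE_f\operatorname{Var}(\langle g,\varphi\rangle\mid Y)+O(\|\varphi\|^3), \tag{2.2}$$

where $h=E_fE[g\mid Y]\in F$. For $f\in S$ put

$$P(t)=\int_t^1\frac{(s-t)^{r-1}}{(r-1)!}(f-h)(s)\,ds,\qquad\gamma_f(t)=nE_f\operatorname{Var}(g(t)\mid Y).$$

Then $\langle f-h,\varphi\rangle=\int P\varphi^{(r)}$, so (1.6) holds. Also $|P^{(2r)}|\le2$. If $\varphi$ is supported in $J$, the variance term in (2.2) is at most $\|\varphi\|^2\int_J\gamma_f$. Hence (1.7) holds with $a=1$ on every interval with $\int_J\gamma_f\le\frac15$. Partition $[0,1]$ into such intervals. By Lemma 2, $f$ is a perfect spline with at most

$$(k_r+1)\Big(1+5\int_0^1\gamma_f\Big) \tag{2.3}$$

knots. It remains to bound the integral.

Let $\mathcal N\subset F$ be an $\varepsilon$-net in $L_2$. The uniform prior $\nu$ on $\mathcal N$ satisfies

$$K(g,\nu)\le\log|\mathcal N|+n\varepsilon^2/2 \tag{2.4}$$

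for all $g\in F$. Since $\delta$ is minimax, (2.1) shows that $K(f,\pi)$ obeys the same bound.

Let $\tilde f$ maximize the likelihood over $\mathcal N$. For $k\in\mathcal N$ with $d=\|k-g\|\ge2\varepsilon$, comparison with the net point nearest to $g$ gives

$$\Pr\nolimits_g(\tilde f=k)\le e^{-n(d-\varepsilon)^2/8}\le e^{-nd^2/32}.$$

Hence

$$E_g\exp\big(n\|\tilde f-g\|^2/32\big)\le|\mathcal N|+e^{n\varepsilon^2/8}. \tag{2.5}$$

Let $\mu_0$ be the joint law of $(g,Y)$ under $\pi$. Let $\mu_1$ be the law obtained by generating $Y$ from $f$ and then drawing $g$ from the posterior. The relative entropy of $\mu_1$ with respect to $\mu_0$ is $K(f,\pi)$, so

$$E_{\mu_1}U\le K(f,\pi)+\log E_{\mu_0}e^U$$

for every bounded $U$. Take $U=n\|\tilde f-g\|^2/32$. Since the posterior mean minimizes posterior squared error,

$$\int_0^1\gamma_f\le32E_{\mu_1}U\le C\big(1+\log|\mathcal N|+n\varepsilon^2\big).$$

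For $\varepsilon\le1$ we may take $\log|\mathcal N|\le C_r\varepsilon^{-1/r}$ (Kolmogorov and Tikhomirov (1959)). The choice $\varepsilon=n^{-r/(2r+1)}$, together with (2.3), completes the proof. ∎

By (2.1), the least favorable priors in c) are the priors which maximize the mutual information between $g$ and $Y$. Part c) therefore also describes the capacity-achieving input to a peak-limited $r$-fold integrator in white noise. That input is two-valued and has a bounded number of switches.

## 3. Lower Bounds

The order in Theorem 2c) cannot be improved. At least as many knots are needed in the other white noise and density problems.

**Theorem 3.** *Consider any of the problems of Theorem 1, with $r=1$, or of Theorem 2b) or c). Fix $M$, and let $Z_k$ be the set of perfect splines of degree $r$ in $F$ with at most $k$ knots. There is a $c>0$ such that, for all large $n$,*

$$\rho(Z_k)\le\tfrac12\rho(F)\qquad\text{whenever }k\le cn^{1/(2r+1)}.$$

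**Proof.** Put $T=n^{1/(2r+1)}$. The classical construction with disjoint bumps of mean zero gives $\rho(F)\ge c_0T^{-2r}$ in each problem. (See Tsybakov (2009), Chapter 2.)

If a subfamily of $F$ has an $\varepsilon$-net $\mathcal N\subset F$, its minimax risk is at most

$$C\Big(\varepsilon^2+\frac{1+\log|\mathcal N|}n\Big). \tag{3.1}$$

In white noise this follows from (2.5), or from (2.1) and (2.4) for sequential estimators. For densities, Yang and Barron (1999) show that the averaged predictive density of the uniform prior on $\mathcal N$ has Kullback–Leibler risk at most the divergence from the truth to $\mathcal N$ plus $n^{-1}\log|\mathcal N|$. This gives (3.1), because divergence, squared Hellinger distance and squared error are comparable on $\mathbf D(M)$ for $M<2$.

It therefore suffices to prove the following. For each $\eta\in(0,1)$ there is a $c>0$ such that, for large $n$ and $k\le cT$, the family $Z_k$ has an $\eta T^{-r}$-net with $\log|\mathcal N|\le\eta^2T$.

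Let $L\ge1$ and $\kappa=\eta/((r+2)L^r)$. Divide $[0,1]$ into $m=\lceil T/L\rceil$ equal blocks. At the left end of each block record the numbers $m^{r-j}f^{(j)}/j!$, $0\le j<r$, rounded down to multiples of $\kappa$. The first record has at most $(Cm^r/\kappa)^r$ possible values. By Taylor's formula each later one has at most $(C/\kappa)^r$ values, given its predecessor.

On each block subtract from $f$ its Taylor polynomial of degree $r-1$, multiply by $m^r$, and rescale the block to $[0,1]$. The result lies in a fixed compact set, which has a $\kappa$-net in the uniform norm of some finite size $V(\kappa)$. If the block contains no knot, the result is one of the two functions $\pm Mt^r/r!$, and we record the sign. Otherwise we record the nearest net point.

Two functions with the same records differ by at most $(r+2)\kappa m^{-r}\le\eta T^{-r}$. The logarithm of the number of possible records is at most

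$$m\log\big(3(C/\kappa)^r\big)+cT\log V(\kappa)+O(\log m).$$

Choose first $L$ large and then $c$ small. For large $n$ this quantity is at most $\eta^2T$. One member of $Z_k$ for each record that occurs gives the required net. ∎

Theorems 2c) and 3 show that, for sequential estimation, the least $k$ with $\rho(Z_k)=\rho(F)$ has exact order $n^{1/(2r+1)}$. For unrestricted estimators we have proved that this number is finite and at least of that order, and on the circle that it is $O(n^2)$. The difficulty in closing the gap is the second term of the kernel (1.5), which has no counterpart in the first derivative in (2.2).

**Conjecture.** *For fixed $M$, the number of knots in Theorem 1 is $O(n^{1/3})$, and the number in Theorem 2b) is $O(n^{1/(2r+1)})$.*
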